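# Image Segmentation on Dense Neighborhoods in Time Almost Linear in a Compressed Description

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum solved the image segmentation problem with convex deviation and linear separation costs in time $O(T(n,m)+n\log U)$. Here $n$ is the number of pixels, $m$ the number of related pairs, $U$ the range of colors, and $T(n,m)$ the time of a parametric minimum cut. Even with the fastest flow algorithms, $T(n,m)$ is at least $m$, which is quadratic in $n$ for large neighborhoods.

We show that the related pairs need not be listed. Suppose the matrix of separation weights is given as a product of two nonnegative integer matrices with $\sigma$ nonzero entries in total, each at most $C$. For integer-valued convex deviation functions, we find an exact optimum deterministically in time
$$(n+\sigma)^{1+o(1)}\log^{O(1)}C+O(n\log U).$$
One can always take $\sigma\le 2m$. For rectangular windows of any size, in any fixed dimension and with polynomially bounded integer weights, the bound is $n^{1+o(1)}+O(n\log U)$, although $m$ may be of order $n^2$. The algorithm is not strongly polynomial. Its main tool is a flow problem in which an arc may carry only a given share of the flow on another arc.

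*Key Words and Phrases:* Convex optimization, Markov random fields, minimum cut, biclique decomposition, nonlocal total variation

## 1. Introduction

In the image segmentation problem, each pixel $i$ of a set $V$ of $n$ pixels receives a color $x_i\in\{0,\dots,U\}$. A convex *deviation function* $G_i$ charges for departing from the observed color. A *separation weight* $u_{ij}\ge0$ charges for each unit by which $x_i$ exceeds $x_j$. With $z^+=\max\{z,0\}$, the problem is

$$\text{(IS)}\qquad \min_{x\in\{0,\dots,U\}^V}\ E(x)=\sum_{i\in V}G_i(x_i)+\sum_{i,j\in V}u_{ij}(x_i-x_j)^+ .$$

Let $m$ be the number of ordered pairs of distinct pixels with $u_{ij}>0$. If only adjacent pixels are related, then $m=O(n)$. Nonlocal models relate a pixel to all pixels in a large window, or to all pixels of similar appearance [Gilboa and Osher 2008; Krähenbühl and Koltun 2011]. Then $m$ can be of order $n^2$, while the weights have a much shorter description.

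We use the following description. A *block* consists of two sets $A,B\subseteq V$ and positive integer *masses* $a_i$ for $i\in A$ and $b_j$ for $j\in B$. It stands for all arcs $(i,j)\in A\times B$, where $(i,j)$ has weight $a_ib_j$. Its *size* is $|A|+|B|$. The two sets may overlap, since loops cost nothing.

A *block representation* of $u$ is a list of blocks whose weights add up to $u_{ij}$ for all $i\ne j$. Its size $\sigma$ is the sum of the sizes of the blocks. Equivalently, $u$ agrees off the diagonal with a product of two nonnegative integer matrices having $\sigma$ nonzero entries in total.

The following special cases show the scope of the definition.

(1) *Arbitrary Graphs.* An arc of integer weight is a block of size 2, so $\sigma\le2m$ is always attainable.

(2) *Windows.* Give each pixel a feature vector in $\mathbb R^d$, such as its position and observed intensity. Relate it to all pixels whose features lie in an axis-parallel box around its own. For fixed $d$ there is a representation of size $O(n\log^dn)$, whatever the sizes of the boxes.

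(3) *Soft Order Restrictions.* Let the observations be points of $\mathbb R^d$, and charge $(x_i-x_j)^+$ whenever point $j$ dominates point $i$. This is case (2) with orthants as boxes. Every comparable pair contributes to the cost, so the order cannot be replaced by its transitive reduction.

(4) *The Minimum Cut Problem.* For $U=1$, (IS) is the minimum $s,t$ cut problem in a sum of directed complete bipartite graphs with capacities on the arcs.

### 1.1. Results to Date

Hochbaum [2001] proved a threshold theorem that reduces (IS) to a parametric minimum cut. With the method of Gallo et al. [1989] she obtained the bound $O(T(n,m)+n\log U)$, where $T(n,m)=O(mn\log(n^2/m))$. She also observed that (IS) contains both the minimum cut problem and $n$ independent convex minimizations.

Bisection on the colors solves (IS) with $O(\log U)$ calls to any minimum cut algorithm; see Chambolle and Darbon [2009]. Tarjan et al. [2006] and Axiotis et al. [2021] give related reductions for parametric cuts. For polynomially bounded integer capacities, one call takes $m^{1+o(1)}$ time [Chen et al. 2022; van den Brand et al. 2023], and now $m\log^{O(1)}n$ expected time [Wice 2026]. These bounds are nearly optimal when the arcs are listed, and all are at least $m$.

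Compressing a graph into complete bipartite subgraphs is an established technique [Feder and Motwani 1995]. If the arcs of such a subgraph have *unbounded* capacity, one extra node can replace them. Cabello et al. [2024] use this for geometric matching. The replacement fails for finite arc capacities.

A block is also a submodular term of large support. Kolmogorov [2012] minimizes sums of cardinality-dependent terms exactly, with bounds at least quadratic in their total size. Veldt et al. [2021] replace concave functions of cardinality by sparse graphs and obtain approximate solutions. Axiotis et al. [2021] repeatedly replace residual submodular terms by graphs, at a cost at least quadratic in the size of each term. Section 3.4 shows that a directed block has no sparse replacement of this kind.

We know of no earlier exact algorithm for block representations whose running time is subquadratic in $n+\sigma$.

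### 1.2. Our Results

Throughout, $N=n+\sigma$, the number $C\ge2$ bounds the masses, and $L=\lceil\log_2(NC)\rceil$.

**THEOREM 1.1.** *Let the functions $G_i$ be convex and integer-valued on $\{0,\dots,U\}$. Let $u$ be given by a block representation of size $\sigma$ with masses at most $C$. Then an optimal solution of (IS) can be found deterministically in time*
$$N^{1+o(1)}\log^{O(1)}C+O(n\log U).$$

The values of the $G_i$ may be arbitrarily large, and $u$ need not be symmetric. The theorem keeps the additive term $n\log U$ of Hochbaum's bound. It replaces $T(n,m)$ by a term almost linear in $N$, which can be as small as order $\sqrt m$.

**COROLLARY 1.2.** *Fix $d$, and give each pixel $j$ a point $v_j\in\mathbb R^d$. Let $n'$ axis-parallel boxes be given, each owned by one pixel and carrying a positive integer weight at most $n^{O(1)}$. Let $u_{ij}$ be the total weight of the boxes of $i$ that contain $v_j$. Then (IS) with integer-valued convex deviation functions is solved exactly in time $(n+n')^{1+o(1)}+O(n\log U)$.*

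For square windows of radius $r$ on the pixel grid, the graph term thus drops from at least order $nr^2$ to $n^{1+o(1)}$.

Unlike Hochbaum's theorem, Theorem 1.1 needs integer data, and its bound depends on $\log C$. It also takes the representation as input. For real-valued deviation functions we obtain additive error $\epsilon$ with polylogarithmic dependence on $1/\epsilon$ (Section 4.4).

The proof has three main parts.

(1) The flow in a block is stored only through its row and column sums. A weighted form of the greedy construction of Gale [1957] and Ryser [1957] recovers a residual network that again has a small block representation.

(2) Up to a polylogarithmic factor, a block is equivalent to a sparse network with *share constraints* $f_e\le\gamma f_{e'}$.

(3) Flows with share constraints can be found in almost-linear time, if the constraints may be relaxed slightly and the value may drop by a polylogarithmic factor.

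Part (3) uses the method of Chen et al. [2022], which reduces a potential along minimum-ratio cycles. It also uses a shifted barrier as in van den Brand, Liu and Sidford [2023], and the data structure of Chen et al. [2024]. Solving approximate residual problems repeatedly is standard for flows, and is the scheme of Axiotis et al. [2021] for submodular terms. The new ingredients are the description of blocks by shares and a potential that enforces the shares.

## 2. The Complexity Model

As in Hochbaum [2001], arithmetic operations, comparisons, and evaluations of a single $G_i$ at an integer have unit cost. We access $G_i$ through its increments
$$w_i(\lambda)=G_i(\lambda)-G_i(\lambda-1),$$
which are nondecreasing in $\lambda$. Bounds on individual variables can be imposed by making $G_i$ steep outside them.

We use two known results. First, a maximum flow in a listed network with $M$ arcs and integer capacities at most $M^{O(1)}$ can be found deterministically in $M^{1+o(1)}$ time [van den Brand et al. 2023]. The same therefore holds for an integer circulation between integer lower and upper bounds of that magnitude.

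The second result is the dynamic minimum-ratio cycle solver. We state it with its quality parameter fixed and its reporting threshold tied to its step size. Circulations in the statement may have entries of either sign, and $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

**THEOREM 2.1** (Chen et al. [2024, Section 3]; see also Kyng et al. [2026, Section 5]). *There are a number $\kappa=M^{-o(1)}$, $\kappa\le1$, and a deterministic data structure with the following properties. It is given a directed graph with at most $M$ arcs, lengths $\ell_e>0$, gradients $g_e$, and a step size $0<\delta\le1$. The numbers $\ell_e$, $1/\ell_e$, $|g_e|$ and $1/\delta$ must stay at most $M^{O(1)}$. It stores a circulation $f$, initially zero, and supports three operations.*

- **read**$(e)$ *returns $f_e$.*
- **update**$(e)$ *assigns a new length and gradient to $e$.*
- **step** *either certifies that no nonzero circulation $\Delta$ has $g\cdot\Delta\le-\frac13\|\Delta\|_\ell$, or adds to $f$ a circulation $\Delta$ with $\|\Delta\|_\ell\le\delta$ and $g\cdot\Delta\le-\kappa\delta$. In the latter case it lists some arcs. On every arc $e$ not listed, $f_e$ has changed by at most $\delta/\ell_e$ since $e$ was last listed, updated or initialized.*

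*Any $k$ adaptively chosen operations take $(M+k)M^{o(1)}$ time, including the time to write the lists.*

## 3. A Reduction to Flows with Shares

### 3.1. The s-Excess Problem and the Threshold Theorem

For $S\subseteq V$, define
$$h_\lambda(S)=\sum_{i\in S}w_i(\lambda)+\sum_{i\in S,\ j\notin S}u_{ij}.$$
This function is submodular, and minimizing it is the *s-excess problem*. It becomes a minimum cut problem when we add an arc $(s,i)$ of capacity $-w_i(\lambda)$ for each negative increment, and an arc $(i,t)$ of capacity $w_i(\lambda)$ for each positive one. Each added arc is a block of size 2.

Let $X_\lambda=\{i:x_i\ge\lambda\}$ be the level sets of $x$. Then
$$E(x)=\sum_iG_i(0)+\sum_{\lambda=1}^Uh_\lambda(X_\lambda).\tag{1}$$
We need the following form of Hochbaum's threshold theorem.

**LEMMA 3.1.** *If $S$ minimizes $h_\lambda$, then some optimal solution has $X_\lambda=S$. A solution is optimal if and only if $X_\lambda$ minimizes $h_\lambda$ for every $\lambda$.*

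PROOF. Let $x$ be optimal. Replace $X_\lambda$ by $S$, replace $X_\mu$ by $X_\mu\cup S$ for $\mu<\lambda$, and replace $X_\mu$ by $X_\mu\cap S$ for $\mu>\lambda$. The new sets are nested, so they define a solution.

For $\mu<\lambda$, monotonicity of the increments and submodularity give
$$h_\mu(X_\mu\cup S)-h_\mu(X_\mu)\le h_\lambda(X_\mu\cup S)-h_\lambda(X_\mu)\le h_\lambda(S)-h_\lambda(X_\mu\cap S)\le0 .$$
For $\mu>\lambda$ the same chain holds with $\cup$ and $\cap$ exchanged. No term of (1) increases, so the new solution is optimal. No term can decrease either, so $X_\lambda$ already minimized $h_\lambda$. The converse follows from (1). □

Given a minimizer $S$ of $h_\lambda$, we can *split the instance at $\lambda$*. Pixels of $S$ are restricted to colors at least $\lambda$, and the other pixels to colors below $\lambda$. An arc entering $S$ now costs nothing. An arc $(i,j)$ leaving $S$ costs $u_{ij}(x_i-x_j)$, which adds constants to the increments of $i$ and $j$.

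These constants are computed in $O(N)$ time from the total masses of $A\cap S$ and $B\setminus S$ in each block. We are left with two independent instances. Their blocks are restrictions of the old ones and have total size at most $\sigma$.

### 3.2. The Residual Network of a Block

A flow in a block is a matrix $z$ with $0\le z_{ij}\le a_ib_j$. Its *margins* are its row sums $\alpha_i$ and column sums $\beta_j$. Flow conservation and the value of an $s,t$ flow depend only on the margins. We are therefore free to choose a convenient matrix with the given margins.

**LEMMA 3.2.** *Suppose we are given integer margins of some flow in a block of size $k$, and let $b(B)=\sum_jb_j$. There is a flow $z$ with these margins whose residual network is a sum of blocks of total size $O(k\log k)$. These blocks have rational masses between $b(B)^{-2}$ and the largest original mass. They can be computed in $O(k\log^2k)$ time.*

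PROOF. Call $\tau_j=\beta_j/b_j$ the *level* of column $j$, and sort the columns by level. Process the rows one at a time. For row $i$, choose $\theta$ so that
$$\zeta_{ij}=\min\{a_i,(\tau_j-\theta)^+\}\quad\text{satisfies}\quad\sum_jb_j\zeta_{ij}=\alpha_i.\tag{2}$$
Set $z_{ij}=\zeta_{ij}b_j$, lower each $\tau_j$ by $\zeta_{ij}$, and delete the row. Each $\zeta_{ij}$ is monotone in $\theta$, so (2) determines the row uniquely.

*Feasibility.* We show that some flow with the current margins has this row. Among all flows $z$ with these margins, take one that minimizes $\sum_jb_j(\tau'_j)^2$, where
$$\tau'_j=\tau_j-z_{ij}/b_j=\sum_{i'\ne i}z_{i'j}/b_j .$$
Suppose that $z_{ij}<a_ib_j$, $z_{ij'}>0$ and $\tau'_j>\tau'_{j'}$. Then some other row $i'$ has $z_{i'j}/b_j>z_{i'j'}/b_{j'}$. Hence $z_{i'j}>0$ and $z_{i'j'}<a_{i'}b_{j'}$. Increase $z_{ij}$ and $z_{i'j'}$, and decrease $z_{ij'}$ and $z_{i'j}$, by the same small amount. This keeps the margins and lowers the objective, a contradiction.

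So there is a $\theta$ with $\tau'_j\le\theta$ whenever $z_{ij}<a_ib_j$, and $\tau'_j\ge\theta$ whenever $z_{ij}>0$. This says that row $i$ has the form (2). By induction, the procedure produces a flow with the given margins.

*Size.* Processing a row preserves the order of the levels. Call a maximal interval of columns of equal level a *run*. The row $\zeta_{i\cdot}$ equals $a_i$ on one end interval and $0$ on the other. Between them lie the runs with levels in $[\theta,\theta+a_i]$. The row is constant on each of these runs, and they merge into a single run of level $\theta$. Runs never split, so all rows together consist of at most $3|A|+|B|$ constant pieces.

Cut each piece into $O(\log k)$ dyadic intervals of columns. For each dyadic interval $J$, consider the rows that use it, and let $\zeta_{iJ}$ be the value of row $i$ there. The forward residual arcs form a block from these rows to $J$, with masses $a_i-\zeta_{iJ}$ and $b_j$. The backward arcs form a block from $J$ to these rows, with masses $b_j$ and $\zeta_{iJ}$. Rows of mass zero are omitted. Each column lies in $O(\log k)$ dyadic intervals, so the total size is $O(k\log k)$.

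*Masses.* The sum of $b_j\tau_j$ over any run stays an integer. Indeed, each unmerged run loses an integer and all runs together lose $\alpha_i$, so the merged run also has an integer sum. Levels are thus fractions with denominator at most $b(B)$. Each $\zeta_{ij}$ is $0$, $a_i$, or a difference of two levels. This gives the lower bound on nonzero masses.

*Time.* Keep the runs in a balanced search tree with subtree sums of $b_j$ and $b_j\tau_j$, and with lazy additions to levels. The sum in (2) can then be evaluated in $O(\log k)$ time. It is piecewise linear in $\theta$, and its breakpoints form the two sorted lists $(\tau_j)$ and $(\tau_j-a_i)$. Two binary searches and an interpolation find $\theta$ in $O(\log^2k)$ time. Each merge of two runs costs $O(\log k)$. □

### 3.3. Hubs and Shares

In a *network with shares*, every arc is of one of two kinds. A *capacitated* arc $e$ has a capacity $c_e$. A *spoke* $e$ has a *share* $\gamma_e$ and a *parent* $\pi(e)$, which is a capacitated arc. A nonnegative flow is *admissible* if
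$$f_e\le c_e\ \text{ on capacitated arcs},\qquad f_e\le\gamma_ef_{\pi(e)}\ \text{ on spokes}.$$

Call a block *uniform* if all its arcs have the same capacity $c$. We replace a uniform block $A\times B$ as follows. For each pair of powers of two $k\le|A|$ and $l\le|B|$, create:

- an arc of capacity $4klc$ between two new nodes, called the *hub* $(k,l)$;
- a spoke of share $2/k$ from each $i\in A$ to the tail of the hub;
- a spoke of share $1/l$ from the head of the hub to each $j\in B$.

The hub is the parent of these spokes. A block has $O(L^2)$ hubs. The *margins* of a flow through them are the total amounts leaving each $i\in A$ and reaching each $j\in B$.

**LEMMA 3.3.** *There is a power of two $K=O(L^2)$ such that the following hold for every uniform block.*

(a) *Every matrix with entries in $[0,c]$ has the same margins as some admissible flow through the hubs.*

(b) *Let $f\ge0$ be a flow through the hubs with $f_e\le4c_e$ on hubs and $f_e\le3\gamma_e(f_{\pi(e)}+c)$ on spokes. Then $f$ has the same margins as some matrix with entries in $[0,Kc]$.*

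PROOF. (a) Admissible flows form a convex set, so we may assume that every entry is $0$ or $c$. For a power of two $l$, let $A_l$ be the set of rows with at least $l$ and fewer than $2l$ nonzero entries. If $A_l$ is nonempty, let $k$ be the power of two with $k\le|A_l|<2k$. Route all entries of these rows through the hub $(k,l)$.

The flow $F$ on this hub satisfies $|A_l|\,lc\le F\le4klc$. Each row sends at most $2lc\le2F/k$. Each column receives at most $|A_l|\,c\le F/l$.

(b) Consider a hub $(k,l)$ with flow $F>0$, incoming spoke flows $f_i$, and outgoing spoke flows $f_j$. The matrix $(f_if_j/F)$ has these margins. If $F\le c$, its entries are at most $c$. Otherwise $f_i\le12F/k$ and $f_j\le6F/l$. Since $F\le16klc$,
$$\frac{f_if_j}F\le\frac{72F}{kl}\le1152\,c .$$
Add these matrices over all hubs. □

### 3.4. An Example

Let $A$ and $B$ be disjoint sets of size $k$, a power of two, joined by all $k^2$ arcs of capacity 1. Each node can send or receive $k$ units, but a single pair can exchange only one unit. An ordinary middle node that supports the full flow would also let a single pair exchange $k$ units. In contrast, a node can send $k$ units into the hub $(k,k)$ only if that hub carries at least $k^2/2$ units, spread over many nodes.

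No sparse ordinary network has this behavior, even approximately.

**PROPOSITION 3.4.** *For $S\subseteq A\cup B$, let $h(S)=|S\cap A|\,|B\setminus S|$. Let $H$ be a capacitated directed graph on $A\cup B$ and any auxiliary nodes. Let $\tilde h(S)$ be the least capacity of a cut of $H$ whose source side meets $A\cup B$ in $S$. If $h/\chi\le\tilde h\le h$ for some $\chi\ge1$, then $H$ has at least $k^2/\chi$ arcs.*

PROOF. Since $\tilde h(A)\ge k^2/\chi$, the graph $H$ carries that much flow from $A$ to $B$. Decompose this flow into at most as many paths as $H$ has arcs. A path from $i\in A$ to $j\in B$ crosses every cut associated with $S=\{i\}\cup(B\setminus\{j\})$. It therefore carries at most $\tilde h(S)\le h(S)=1$. □

## 4. The Algorithm

### 4.1. Computing a Flow with Shares

We assume that $M$ exceeds a sufficiently large absolute constant.

**THEOREM 4.1.** *Consider a network with shares that has fewer than $M$ arcs, capacities in $[M^3,M^8]$, and shares in $[1/M,2]$. Let $\nu\in[M^3,M^8]$. In deterministic time $M^{1+o(1)}$ one can either conclude correctly that no admissible $s,t$ flow has value $\nu$, or find a nonnegative integer $s,t$ flow $f'$ of value $\Omega(\nu/\log^2M)$ with*
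$$f'_e\le4c_e\ \text{ on capacitated arcs},\qquad f'_e\le3\gamma_e(f'_{\pi(e)}+M^3)\ \text{ on spokes}.$$

We first define the potential. Add a return arc $r=(t,s)$ of capacity $\nu$, and work with circulations $f$. Put $y_e=f_e+1$ on spokes and $y_e=f_e+M$ on capacitated arcs. The algorithm keeps $y$ positive, while $f$ may be slightly negative.

For any positive vector $y$, define the *load* of an arc by
$$\rho_e=\frac{y_e}{c_e}\ \text{ if $e$ is capacitated},\qquad\rho_e=\frac{y_e}{\gamma_ey_{\pi(e)}}\ \text{ if $e$ is a spoke}.$$
Let $p=\lceil4\ln M\rceil$, and put
$$q_e=(\rho_e/2)^p,\qquad q'_e=\sum_{e':\,\pi(e')=e}q_{e'}.$$
Let $\omega_e$ be 2 plus the number of spokes with parent $e$, except that $\omega_r=2+M$. Then $\sum_e\omega_e\le4M$. The potential is
$$\Phi(y)=\sum_e\Big(\frac{q_e}p+\frac1{y_e}-\omega_e\ln y_e\Big).$$
Its gradient $g$, and the lengths $\ell$ that we use with it, are
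$$g_e(y)=\frac{q_e-q'_e-1/y_e-\omega_e}{y_e},\qquad\ell_e(y)=\frac{q_e+q'_e+1/y_e+\omega_e}{y_e}.\tag{3}$$

The function $\Phi$ need not be convex. The next lemma shows that an admissible flow is nevertheless a good direction of descent.

**LEMMA 4.2.** *Let $f^*$ be an admissible circulation with $f^*_r=\nu$. Let $y$ be any positive vector with $\sum_eq_e\le M\nu/y_r$. Then $g(y)\cdot f^*\le-\frac13\|f^*\|_{\ell(y)}$.*

PROOF. Put $\xi_e=f^*_e/y_e\ge0$. By (3), and since $\omega_e\ge2$ and $\omega_r=2+M$,
$$3g\cdot f^*+\|f^*\|_\ell\ \le\sum_{e\text{ spoke}}\big(4q_e\xi_e-2q_e\xi_{\pi(e)}-4\xi_e\big)+\sum_{e\text{ capacitated}}\big(4q_e\xi_e-4\xi_e\big)-2M\xi_r .$$
If $\rho_e\le2$, then $q_e\le1$ and the term of $e$ is nonpositive.

Now let $\rho_e>2$. For a spoke, admissibility gives $\xi_e\le\xi_{\pi(e)}/\rho_e\le\xi_{\pi(e)}/2$, so its term is again nonpositive. For a capacitated arc, $\xi_e\le1/\rho_e\le1/2$, so its term is at most $2q_e$. The right side is therefore at most $2\sum_eq_e-2M\nu/y_r\le0$. □

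PROOF OF THEOREM 4.1. Take $\kappa$ from Theorem 2.1, and set
$$\varepsilon=\frac{\kappa}{24p},\qquad\delta=\frac\varepsilon2,\qquad\Lambda=38\,p\ln M .$$
Start with $f=0$. We keep an explicit estimate $\bar y$ of $y$, initially exact. The data structure holds the gradients $g(\bar y)$ and the lengths $\ell(\bar y)$.

Whenever an arc $e$ is listed or updated, we read $y_e$. If $|y_e-\bar y_e|>\varepsilon\bar y_e/2$, we *refresh* $e$: we set $\bar y_e=y_e$ and update the arcs whose values in (3) depend on $\bar y_e$. For a spoke, these are the spoke and its parent. For a capacitated arc, they are the arc and its spokes. A refresh of $e$ thus causes at most $\omega_e$ updates. The sums $q'_e$ are maintained along with the updates.

While $\bar y_r\le\nu/(2\Lambda)$, we call **step** and then carry out all resulting refreshes. If **step** returns its certificate, we report that no admissible flow has value $\nu$.

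*Each step lowers the potential.* After the last reading of $e$ and any refresh it caused, we had $|y_e-\bar y_e|\le\varepsilon\bar y_e/2$. Since $\ell_e(\bar y)\ge2/\bar y_e$, the value $y_e$ has moved by at most $\delta\bar y_e/2$ since then. The next step $\Delta$ moves it by at most the same amount. Hence every point $y'$ of the segment from $y$ to $y+\Delta$ satisfies
$$|y'_e-\bar y_e|\le\varepsilon\bar y_e\quad\text{for all }e.\tag{4}$$
In particular, $y$ stays positive.

Each $g_e$ is a signed sum of monomials, and $\ell_e$ is the sum of their absolute values. In each monomial, the absolute values of the exponents add up to at most $2p+1$. By (4), its values at $y'$ and $\bar y$ differ by a factor of at most
$$\exp(2\varepsilon(2p+1))\le\exp(\kappa/4)\le1+\kappa/2.$$
Thus $|g_e(y')-g_e(\bar y)|\le\frac\kappa2\ell_e(\bar y)$. Integrating along the segment gives
$$\Phi(y+\Delta)-\Phi(y)\le g(\bar y)\cdot\Delta+\tfrac\kappa2\|\Delta\|_{\ell(\bar y)}\le-\tfrac12\kappa\delta.\tag{5}$$

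*All loads stay at most 3.* Initially all loads are at most 1 and $\Phi\le2M$. Suppose all loads are at most 3 before a step. By (4), they are at most 4 after it. Hence $y_e\le32M^8\le M^9$ for every arc. Since $\Phi\le2M$ by (5),
$$\sum_e\Big(\frac{q_e}p+\frac1{y_e}\Big)\le2M+36M\ln M\le38M\ln M.\tag{6}$$
So $\sum_eq_e\le\Lambda M$. For large $M$ this is less than $M^{1.6}\le(3/2)^p$, so all loads are again at most 3.

The bounds $y_e\le M^9$, (4) and (6) also keep the lengths and gradients in the range required by Theorem 2.1.

*A negative answer is correct.* By (4) and (6), $\sum_eq_e(\bar y)\le2\Lambda M$. While the loop runs, this is at most $M\nu/\bar y_r$. If an admissible flow of value $\nu$ exists, Lemma 4.2 at $\bar y$ shows that **step** cannot return its certificate.

*Running time.* We always have $\Phi\ge-36M\ln M$. By (5), the number $k$ of steps is $O(M\log M/(\kappa\delta))=M^{1+o(1)}$. The norms of the steps add up to at most $k\delta$.

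Before each refresh of $e$, the value $y_e$ has moved by more than $\delta\bar y_e$ since $\bar y_e$ was last set. During that time the length of $e$ was at least $\omega_e/\bar y_e$. So $e$ contributed more than $\delta\omega_e$ to the sum of the norms, and the refresh causes at most $\omega_e$ updates. There are therefore at most $k$ updates in all. By Theorem 2.1, the total time is $M^{1+o(1)}$.

*Rounding.* If the loop ends without a certificate, then $y_r\ge\nu/(4\Lambda)$, and $f_e>-M$ for all $e$. Decompose $f$ into cycles that traverse each arc in the direction of its flow. The cycles that use an arc with negative flow have total weight at most $M^2$. Deleting them leaves a circulation between the integer bounds
$$\max\{0,\lfloor f_e\rfloor-M^2\}\quad\text{and}\quad\lceil f_e\rceil+M^2 .$$
Hence there is an integer circulation $f'$ between these bounds, and one maximum flow computation finds it.

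This circulation satisfies $|f'_e-y_e|\le2M^2$. Its value is at least $\nu/(4\Lambda)-2M^2\ge\nu/(8\Lambda)$. On a capacitated arc, $f'_e\le3c_e+2M^2\le4c_e$. On a spoke, since $\gamma_e\ge1/M$,
$$f'_e\le3\gamma_e(f'_{\pi(e)}+2M^2)+2M^2\le3\gamma_e(f'_{\pi(e)}+M^3).\qquad\square$$

### 4.2. Identifying a Minimum Cut

**THEOREM 4.3.** *A minimum $s,t$ cut in a network given by blocks of total size $\sigma$, with integer masses at most $C$, can be found deterministically in time $N^{1+o(1)}\log^{O(1)}C$.*

PROOF. Multiply all masses $a_i$ by $D=2^{c_0L}$, where $c_0$ is a large integer constant. Every cut capacity is now a multiple of $D$. We maintain a feasible $s,t$ flow, initially zero, through its margins in each block. These margins will always be integers. Let $\Gamma$ be the maximum flow value minus the value of the current flow.

*The uniform network.* Lemma 3.2 gives a residual network made of blocks of total size $O(NL)$, with masses between $2^{-O(L)}$ and $2^{O(L)}$. Round each mass down to a power of two, and split each block according to the rounded masses on its two sides. We obtain uniform blocks of total size $O(NL^2)$. Every capacity has dropped by a factor of less than 4, so this *uniform network* carries a flow of value at least $\Gamma/4$.

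Replacing its blocks by hubs creates $O(NL^4)$ arcs. Fix a power of two $M=\Theta(NL^4)$ that exceeds this number, $K$, and the constant of Section 4.1. The uniform network has at most $M^2$ arcs. The constant in $M$ grows only linearly with $c_0$, so we can choose $c_0$ with $D\ge64M^8$.

*An iteration.* We maintain a power of two $\nu$ with $\Gamma<16\nu$. Initially $\nu=2^{O(L)}$ exceeds the total capacity. While $\nu\ge M^6$, do the following.

Build the uniform network. Delete the blocks with arc capacity below $\nu/M^2$, and lower all arc capacities above $\nu$ to $\nu$. Replace the remaining blocks by hubs, and measure flow in units of $\nu/M^5$. In these units, the arc capacities of the blocks lie in $[M^3,M^5]$ and the hub capacities lie in $[M^3,M^8]$. Apply Theorem 4.1 with target $M^5$, which is $\nu$ in the original units.

Suppose $\Gamma\ge8\nu$. Then every cut of the uniform network has capacity at least $2\nu$. The deletions remove at most $\nu$ from each cut, and lowering capacities to $\nu$ leaves every cut at least $\nu$. By Lemma 3.3(a), there is an admissible flow of value $\nu$. A negative answer therefore proves that $\Gamma<8\nu$, and in that case we halve $\nu$.

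Otherwise, divide the returned flow by $K$. Lemma 3.3(b) applies, since every block has $c\ge M^3$ in the new units. The result thus has the margins of a feasible flow in the uniform network, and hence in the residual network.

Augment the stored margins, adding for forward blocks and subtracting for backward blocks. The new margins belong to a feasible flow. They are integers, because all changes are multiples of the integer $\nu/(KM^5)$. The flow value rises by $\Omega(\nu/(K\log^2M))=\Omega(\nu/L^4)$.

There are thus $O(L^4)$ iterations for each of the $O(L)$ values of $\nu$. Each takes $M^{1+o(1)}L^{O(1)}$ time, which gives the stated bound.

*The cut.* At the end, $\Gamma<16M^6$. Build the uniform network once more. Let $S$ be the set of nodes reachable from $s$ through blocks with arc capacity at least $16M^6$. A search that scans each block once finds $S$ in $O(M)$ time. Since $\Gamma<16M^6$, we have $t\notin S$.

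At most $M^2$ residual arcs leave $S$, and each has capacity below $64M^6$. So the capacity of the cut $S$ exceeds the current flow value, and hence the minimum cut capacity, by less than $64M^8\le D$. All cut capacities are multiples of $D$, so $S$ is a minimum cut. □

### 4.3. The Formal Description of the Algorithm

Plain bisection on the colors would multiply the time of Theorem 4.3 by $\log U$. To keep that term additive, we perform several bisection steps between cut computations, using only the deviation functions.

Let $R=1+\sum_{i,j}u_{ij}=2^{O(L)}$. We truncate every increment to $[-R,R]$ when it is evaluated, which preserves monotonicity. A pixel whose increment has absolute value at least $R$ is forced to the same side of the cut before and after truncation. So the minimizers of every $h_\lambda$ are unchanged. By Lemma 3.1, the optimal solutions are unchanged too.

For an instance with pixel set $X$ and colors $\lambda_0,\dots,\lambda_1$, let $W(\lambda)=\sum_{i\in X}w_i(\lambda)$. Its *variation* is
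$$\Theta=W(\lambda_1)-W(\lambda_0+1),$$
or zero if $\lambda_0=\lambda_1$. Put $\eta=\lceil\log_2(U+1)/L\rceil$. The algorithm calls **segment**$(V,0,U)$.

**procedure segment**$(X,\lambda_0,\lambda_1)$

*Step* (1). If $X$ is empty or $\lambda_0=\lambda_1$, give all pixels of $X$ the color $\lambda_0$ and return.

*Step* (2). If $\Theta=0$, find a minimizer $S$ of $h_{\lambda_1}$. Give $S$ the color $\lambda_1$ and $X\setminus S$ the color $\lambda_0$, and return.

*Step* (3). Set $\mu=\lambda_0+1$ and $\mu'=\lambda_1$. Repeat the following $\eta$ times, stopping early if $\mu'-\mu=1$. Let $\lambda=\lfloor(\mu+\mu')/2\rfloor$. If $W(\lambda)-W(\lambda_0+1)\le\Theta/2$, set $\mu=\lambda$; otherwise set $\mu'=\lambda$.

*Step* (4). Split the instance at $\mu$, and then split its upper part at $\mu'$. Call **segment** on the three parts, whose color ranges are $[\lambda_0,\mu-1]$, $[\mu,\mu'-1]$ and $[\mu',\lambda_1]$.

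### 4.4. The Complexity of the Algorithm

PROOF OF THEOREM 1.1. If $\Theta=0$, all functions $h_\lambda$ of the instance coincide, so Step (2) is correct by (1). Step (4) is correct by Lemma 3.1.

The variation is a sum of nonnegative integers, one for each pixel. The constants introduced by splitting cancel in it. It therefore never increases in a recursive call, and initially it is at most $2nR=2^{O(L)}$.

Step (3) maintains
$$W(\mu)-W(\lambda_0+1)\le\Theta/2\quad\text{and}\quad W(\lambda_1)-W(\mu')\le\Theta/2.$$
So the first and third parts have variation at most $\Theta/2$. The middle part has range length $\mu'-1-\mu\le(\lambda_1-\lambda_0)/2^\eta$. A path in the recursion tree thus enters an outer part $O(L)$ times and a middle part $O(1+(\log U)/\eta)=O(L)$ times.

The instances at one depth have disjoint pixel sets and total size $O(N)$. Their increments are integers of absolute value at most $2R$. We solve their s-excess problems together, as a disjoint union. Each depth then needs $O(1)$ applications of Theorem 4.3 with masses $2^{O(L)}$, and $O(N+n\eta)$ further operations. Summed over $O(L)$ depths, the time is
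$$N^{1+o(1)}\log^{O(1)}C+O(NL+nL\eta)=N^{1+o(1)}\log^{O(1)}C+O(n\log U).\qquad\square$$

PROOF OF COROLLARY 1.2. Build a $d$-dimensional range tree on the points [de Berg et al. 2008, Chapter 5]. Its canonical subsets have total size $O(n\log^dn)$. The points in any box form a disjoint union of $O(\log^dn)$ canonical subsets, which are found in $O(\log^dn)$ time.

Create one block for each canonical subset $B$, with all $b_j=1$. Let $a_i$ be the total weight of the boxes of $i$ that use $B$, and let $A=\{i:a_i>0\}$. These blocks represent $u$. They have total size $O((n+n')\log^dn)$ and masses polynomial in $n+n'$. Apply Theorem 1.1. □

Finally, suppose the $G_i$ are real-valued and convex, and let $0<\epsilon\le1$. Put $P=\lceil nU/\epsilon\rceil$. Multiply the masses $a_i$ by $P$, and replace each increment by $\lfloor Pw_i(\lambda)\rfloor$. The new increments are nondecreasing integers. Up to an additive constant, the new objective lies between $PE(x)-nU$ and $PE(x)$. Its minimizer is therefore within $\epsilon$ of the optimal value of (IS), and is found in time $N^{1+o(1)}\log^{O(1)}(CU/\epsilon)$.

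## 5. Conclusions

For integer data, image segmentation with convex deviation and linear separation costs is solvable in time almost linear in the size of any given block representation, up to a factor polylogarithmic in the masses, plus $O(n\log U)$. For windows and dominance orders in fixed dimension, this can be faster than listing the related pairs by a factor of almost $n$.

Three questions remain. The first is whether the dependence on $\log C$ can be removed. The second is whether the factor $N^{o(1)}$, inherited from the tools of Section 2, can be made polylogarithmic. The third is whether a similar bound holds for general convex separation functions.
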